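# From Finitely Many Bets to Empirical Bernstein LIL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orabona (2026) derives the law of the iterated logarithm (LIL) from the wealth of a strategy whose bets are arbitrary real numbers. We ask how many different bets such a strategy needs on round $t$. For coin flips and $\rho\sqrt{2t\log\log t}$ bets, with $0<\rho\le1$, the best LIL that can be certified exceeds the true one by exactly the factor $(\rho+1/\rho)/2$. For the empirical Bernstein LIL, the necessary and sufficient number of bets has order $\sqrt{t\log^3t/\log\log t}$, and floating-point bets with $k_t$ significant bits suffice if and only if $\sum_t4^{-k_t}<\infty$.

## 1 LIL Bounds through Rounded Bets

We begin with two lemmas on a mixture potential. For $p>1$, let $P$ be the probability distribution on $(0,1/4]$ with density $c_p/(\beta\log^p(1/\beta))$. Set
$$
f(\beta)=-\log(1-\beta)-\beta,\qquad \Phi(y,s)=\mathbb E_{\beta\sim P}\big[e^{\beta y-f(\beta)s}\big],\qquad \ell(s)=\sqrt{2s\log\log(s+e^e)},
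$$
and write $\Phi'=\partial\Phi/\partial y$. Both $\Phi$ and $\Phi'$ increase in $y$ and decrease in $s$, and $0<\Phi'\le\Phi/4$.

**Lemma 1.** *For $|g|\le1$ and $\eta\in[0,1]$,*
$$
\Phi(y+g-2\eta|g|,\,s+g^2)\le\Phi(y,s)+(g-\eta|g|)\,\Phi'(y,s).
$$

*Proof.* We use the inequality $e^{\beta g-f(\beta)g^2}\le1+\beta g$, valid for $g\ge-1$ and $\beta\in[0,1)$ (Fan et al., 2015). For $\beta\le1/4$, let $x=\beta\eta|g|\le1/4$. Since $1-e^{-2x}\ge3x/2$ and $1+\beta g\ge3/4$,
$$
e^{\beta g-f(\beta)g^2-2x}\le(1+\beta g)e^{-2x}\le1+\beta g-x.
$$
Multiply by $e^{\beta y-f(\beta)s}$ and integrate. ∎

**Lemma 2.**

*(a) If $B>\sqrt p$, then $\Phi(B\ell(s),s)\to\infty$ as $s\to\infty$. For every $K$ there is $C$ such that, for all $s\ge0$, $\Phi(y,s)<K$ implies $y\le B\ell(s)+C$.*

*(b) If $A\ge0$, then $\Phi'(A\ell(s),s)=O\big(s^{-1/2}(\log s)^{A^2-p}\big)$ as $s\to\infty$.*

*(c) There is $c>0$ such that $\Phi'(-D,s)\ge c/(r\log^pr)$ for all $D,s\ge0$, where $r=4+\sqrt s+D$.*

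*Proof.* Recall that $\beta^2/2\le f(\beta)\le\beta^2/(2(1-\beta))$.

(a) Let $\hat\beta=B\ell(s)/s$, and choose $\alpha<1$ with $(2\alpha-1)B^2>p$. The interval $[\alpha\hat\beta,\hat\beta]$ has mass of order $(\log s)^{-p}$. On it, the exponent is at least $(2\alpha-1-o(1))B^2\log\log s$. This proves the first claim. The second follows because $\Phi(y,s)\to\infty$ as $y\to\infty$, uniformly for bounded $s$.

(b) With $y=A\ell(s)$,
$$
\Phi'(y,s)\le c_p\,e^{y^2/(2s)}\int_0^{1/4}\frac{e^{-s(\beta-y/s)^2/2}}{\log^p(1/\beta)}\,d\beta .
$$
The factor in front is $O((\log s)^{A^2})$. The range $\beta\le s^{-1/4}$ contributes $O(s^{-1/2}(\log s)^{-p})$ to the integral, and the rest contributes $O(e^{-\sqrt s/8})$.

(c) Integrate only over $[1/(2r),1/r]$, where the exponent is at least $-2$. ∎

We now describe the game. The outcomes are either arbitrary numbers $g_t\in[-1,1]$ or *coin flips* $g_t\in\{-1,1\}$. Let $G_t=\sum_{i\le t}g_i$ and $S_t=\sum_{i\le t}g_i^2$. A strategy chooses $w_t$ as a deterministic function of the past outcomes. Its wealth $W_t=1+\sum_{i\le t}w_ig_i$ must be nonnegative on every sequence.

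The *bet* $a_t$ can mean either the amount, $w_t=a_t$, or the fraction, $w_t=a_tW_{t-1}$. All our results hold under both conventions. A strategy has *menus* $\mathcal M_t\subset\mathbb R$ if $a_t\in\mathcal M_t$ whatever the past outcomes are. We write $m_t=|\mathcal M_t|$. Memory and computation are unrestricted.

Fix $\delta\in(0,1)$, and call a history $g_1,\dots,g_t$ *live* if $W_i<1/\delta$ for all $i\le t$. A strategy *certifies* $B>0$ if there is a constant $C$ such that
$$
|G_t|\le B\,\ell(S_t)+C \tag{1}
$$
on every live history. For martingale differences, Ville's inequality then gives (1) for all $t$ simultaneously, with probability at least $1-\delta$. This is the route taken by Orabona (2026), and $B=1$ is the constant of the classical LIL. Our question is which $B$ can be certified with menus of a given size.

Both constructions below use a positive potential $U_t$ with $U_0\le1$. Put $\theta_t=1$ for amounts and $\theta_t=U_{t-1}$ for fractions. If
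$$
U_t\le U_{t-1}+\theta_ta_tg_t \tag{2}
$$
on every round, then $W_t\ge U_t$ by induction. Once $U_t\ge1/\delta$, the history is no longer live, and the strategy *stops*: it bets $0$ forever.

**Theorem 1.** *For coin flips, let $0<\rho\le1$ and $B>\frac12(\rho+1/\rho)$. Some strategy with $m_t\le\rho\,\ell(t)+O(1)$ certifies $B$.*

*Proof.* Let $A=B-\rho>0$. Then $B^2-A^2=2B\rho-\rho^2>1$, so we can choose $p\in(A^2+1,B^2)$. Let $n_t=\lfloor A\ell(t)\rfloor$.

The strategy keeps two integers $y^+$ and $y^-$, initially $0$. After seeing $g_t$, it adds $\pm g_t$ to $y^\pm$. It then repeats the following step $n_t-n_{t-1}$ times: add $2$ to the smaller of the two integers, choosing $y^+$ in a tie. At the end of round $t$,
$$
y_t^\pm\ge\pm G_t,\qquad y_t^++y_t^-=2n_t,\qquad y_t^\pm\equiv t\pmod 2 .
$$

An integer that has just been raised by $2$ is at most $n_t+1$. So each raise increases $\Phi(y^+,t)+\Phi(y^-,t)$ by at most $2\Phi'(n_t+1,t)\le3\Phi'(A\ell(t),t)$. We pay for the raises from the reserve
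$$
\Gamma_t=3\sum_{i>t}(n_i-n_{i-1})\,\Phi'(A\ell(i),i).
$$
By Lemma 2(b), the rounds in $(2^k,2^{k+1}]$ contribute $O(k^{A^2-p}\sqrt{\log k})$ to this sum. Hence $\Gamma_0<\infty$. Define
$$
U_t=\frac{\Phi(y_t^+,t)+\Phi(y_t^-,t)+\Gamma_t}{2+\Gamma_0},\qquad
a_t=\frac{\Phi'(y_{t-1}^+,t-1)-\Phi'(y_{t-1}^-,t-1)}{(2+\Gamma_0)\,\theta_t}.
$$
Lemma 1 with $\eta=0$ gives (2).

Until the strategy stops, Lemma 2(a) gives $y_t^\pm\le B\ell(t)+C$, which proves (1). It also confines $y_t^+$ to an interval of length $2(B\ell(t)+C-n_t)$. Since its parity is known, $y_t^+$ takes at most $\rho\ell(t)+O(1)$ values, and it determines $a_{t+1}$. ∎

For real outcomes, define
$$
\mu(t)=\sqrt{\frac{t\log^3t}{\log\log t}}\quad(t\ge16),\qquad \mathbb F_k=\{j2^i:\ i,j\in\mathbb Z,\ |j|<2^k\}\quad(k=1,2,\dots).
$$
Thus $\mathbb F_k$ is the set of floating-point numbers with $k$ significant bits and an unbounded exponent.

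**Theorem 2.** *Let the outcomes be in $[-1,1]$, and let $\kappa,\rho>0$.*

*(a) If $\sum_t4^{-k_t}<\infty$, every $B>1$ can be certified with the menus $\mathbb F_{k_t}$.*

*(b) Every $B>1+12/\kappa$ can be certified with $m_t\le(\kappa+o(1))\mu(t)$.*

*(c) If $\ell(S_t)$ is replaced by $\ell(t)$ in (1), every $B>1+40/\rho$ can be certified with $m_t\le(\rho+o(1))\ell(t)$.*

*Proof.* Choose $B_0>1$ and $p$ with $1<p<B_0^2<2$, where $B_0$ is as close to $1$ as needed. Let $s_t=S_t$ in (a) and (b). In (c), let $s_t=t+t_0$ for a large integer $t_0$. All our menus contain $0$.

We charge the rounding errors to a drift $D_t$, with $D_0=0$. Define
$$
U_t=\frac12+\frac{\Phi(G_t-D_t,s_t)+\Phi(-G_t-D_t,s_t)}4,\qquad
b_t^\pm=\frac{\Phi'(\pm G_{t-1}-D_{t-1},s_{t-1})}{4\theta_t},
$$
and $b_t=b_t^++b_t^-$. Let $a_t$ be the point of $\mathcal M_t$ nearest to $b_t^+-b_t^-$, with ties broken toward $0$. Set
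$$
\eta_t=\frac{|a_t-(b_t^+-b_t^-)|}{b_t}\le1,\qquad D_t=D_{t-1}+2\eta_t|g_t|.
$$
Since $s_t-s_{t-1}\ge g_t^2$, Lemma 1 gives
$$
U_t-U_{t-1}\le\theta_t\big((b_t^+-b_t^-)g_t-\eta_tb_t|g_t|\big)\le\theta_ta_tg_t,
$$
which is (2). Until the strategy stops, Lemma 2(a) gives
$$
|G_t|\le B_0\ell(s_t)+C+D_t,
$$
so it remains to bound $D_t$.

Let $r_t=4+\sqrt{s_t}+D_t$. Before stopping, $\theta_t\in[1/2,1/\delta]$. One of $\pm G_{t-1}$ is nonnegative, so Lemma 2(c) and $\Phi'\le\Phi/4$ give, for some $c'>0$,
$$
\frac{c'}{r_{t-1}\log^2r_{t-1}}\le b_t\le\frac1\delta. \tag{3}
$$

(a) Here $\eta_t\le2^{-k_t}$. By Cauchy–Schwarz, $D_t=O(\sqrt{S_t})$, which is at most $(B-B_0)\ell(S_t)+O(1)$.

(b) Use the menu $\{0\}$ for $t<16$. For $t\ge16$, let $n_t=\lceil\kappa\mu(t)/2\rceil$, $h_t=2\sqrt{\log t}/n_t$, and
$$
\mathcal M_t=\{0\}\cup\big\{\pm\delta^{-1}e^{-(jh_t)^2}:\ j=0,\dots,n_t\big\}.
$$
Write $b_t=\delta^{-1}e^{-\lambda}$, where $\lambda\ge0$. For $v\ge\sqrt\lambda$, the derivative of $e^{-v^2}$ has absolute value at most $2\sqrt{1+\lambda}\,e^{-\lambda}$. The smallest positive element of $\mathcal M_t$ is $\delta^{-1}t^{-4}$. Comparing with rounding toward zero, we obtain
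$$
\eta_t\le2h_t\sqrt{1+\lambda}+t^{-4}e^\lambda .
$$
By (3), $e^\lambda=O(r_{t-1}^2)$. Also $r_{t-1}=O(t)$, because every $\eta_i\le1$. Hence
$$
\eta_t\le\frac8\kappa\sqrt{\frac{\log\log t}{t\log^2t}}\,\sqrt{2\log r_{t-1}+O(1)}+O(t^{-2}).
$$

Fix a time $T$ before stopping and put $r=r_T$. The following asymptotics are for $r\to\infty$, uniformly over histories. Since $\eta_t=o(t^{-1/2})$, the rounds $t\le r^2$ contribute $o(r)$ to $D_T$. For the remaining rounds, use $r_{t-1}\le r$, Cauchy–Schwarz, and
$$
\sum_{t>r^2}\frac{\log\log t}{t\log^2t}=(1+o(1))\frac{\log\log r}{2\log r}.
$$
This gives $D_T\le o(r)+(16/\kappa+o(1))\sqrt{S_T\log\log r}$. Since $r=4+\sqrt{S_T}+D_T$,
$$
r\le(16/\kappa+o(1))\sqrt{S_T\log\log r}.
$$
For large $r$, this forces $r\le S_T$, and then $r\le(12/\kappa)\ell(S_T)$. In all cases, $D_T\le(12/\kappa)\ell(S_T)+O(1)$.

(c) On round $t$, write $s=s_{t-1}$ and set
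$$
q=\frac1{\sqrt s\log^3s},\qquad n=\Big\lceil\frac{\rho\ell(s)}2\Big\rceil,\qquad h=\frac{5\log\log s}n,\qquad \mathcal M_t=\{q\sinh(jh):\ j=-n,\dots,n\}.
$$
We prove $D_t\le(40/\rho)\ell(s_t)$ by induction. If $t_0$ is large, the induction hypothesis and (3) give $b_t\ge q$. Parts (a) and (b) of Lemma 2 give
$$
b_t\le\Phi'(B_0\ell(s),s)\le s^{-1/2}\log s\le q\sinh(nh).
$$
Rounding a number in $[-b_t,b_t]$ toward zero therefore causes an error of at most $h(q+b_t)$. So $\eta_t\le2h\le10\ell(s)/(\rho s)$. Summing these bounds completes the induction, because $\ell(s)/\sqrt s$ increases. Finally, $\ell(t+t_0)=\ell(t)+O(1)$. ∎

## 2 Lower Bounds through Threshold Sequences

The lower bounds exploit the gaps in the menus. The next lemma measures these gaps.

**Lemma 3.** *Let $I$ be an open interval of length $\Lambda$. If $\mathcal M\subset\mathbb R$ has at most $N-1$ points in $\{e^v:v\in I\}$, then*
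$$
\frac1\Lambda\int_I\frac{\operatorname{dist}(e^v,\mathcal M)}{e^v}\,dv\ge\frac\Lambda{4N}\,e^{-\Lambda/(2N)}.
$$

*Proof.* Mark the logarithms of those points and the two endpoints of $I$. Let $\Delta(v)$ be the distance from $v$ to the nearest mark. The integrand is at least $1-e^{-\Delta(v)}$, and $\{v\in I:\Delta(v)>x\}$ has measure at least $\Lambda-2Nx$. So the integral is at least
$$
\int_0^{\Lambda/(2N)}e^{-x}(\Lambda-2Nx)\,dx\ge\frac{\Lambda^2}{4N}e^{-\Lambda/(2N)}.\qquad∎
$$

Our lower bounds allow the constant $C$ to depend on the sequence. A strategy *weakly certifies* $B$ if $\sup_t(|G_t|-B\ell(S_t))<\infty$ on every infinite sequence whose prefixes are all live. In particular, this covers strategies that only promise unbounded wealth when the supremum is infinite.

For such a strategy, there are a live history $H$ and a constant $C\ge0$ such that (1) holds on all live extensions of $H$. Otherwise, successive live extensions would produce a sequence on which the supremum is infinite. From now on we fix the strategy, $H$, and $C$, and consider only extensions of $H$.

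Define the *deficit* by $X_t=1/\delta-W_t$ for amounts and $X_t=-\log(\delta W_t)$ for fractions. A history is live exactly when all its deficits are positive. Under both conventions,
$$
X_t\ge X_{t-1}-a_tg_t .
$$
Let $R_t$ be the supremum of $X_t$ over live histories of length $t$.

We use the standard moderate deviation estimate for independent fair signs $\varepsilon_i$:
$$
\Pr\Big(\sum_{i\le n}\varepsilon_i>x\Big)=\exp\Big(-(1+o(1))\frac{x^2}{2n}\Big)\quad\text{when }\frac x{\sqrt n}\to\infty\text{ and }\frac xn\to0. \tag{4}
$$

**Lemma 4.**

*(a) Continue a live history of length $t$ with fair coin flips until time $t'$. If (1) fails at time $t'$ with probability $\pi$, then $W_t\ge\pi/\delta$ and $X_t\le(1-\pi)R_{t'}$.*

*(b) The sequence $R_t$ is positive, nondecreasing, and $O(\log\log t)$.*

*Proof.* Playing against the sign of the bet keeps a history live and does not lower its deficit. So $R_t$ is positive and nondecreasing.

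Let $\tau$ be the first time that the continuation is not live, or $t'$ if there is no such time. With probability at least $\pi$, we have $W_\tau\ge1/\delta$ and so $X_\tau\le0$. Otherwise $X_\tau\le R_{t'}$. Optional stopping gives $W_t=\mathbb EW_\tau$, and Jensen's inequality gives $X_t\le\mathbb EX_\tau$. This proves (a).

Now take $t'=2t$. Then (1) fails if the flips move $G$ by more than $B\ell(2t)+C$ in the direction of the sign of $G_t$. By (4), $\pi\ge(\log t)^{-2B^2-o(1)}$. The bound $W_t\ge\pi/\delta$ gives $R_t=O(\log\log t)$. ∎

Given a threshold $u\in\mathbb R$ and step sizes $\sigma_t\in[0,1]$, the *threshold sequence* continues a live history of length $t_1$ by playing $g_t=\sigma_t$ if $a_t\le u$, and $g_t=-\sigma_t$ otherwise. Write $d_t(u)=\operatorname{dist}(u,\mathcal M_t)$. Since $(a_t-u)g_t\le-\sigma_td_t(u)$,
$$
X_t\ge X_{t_1}-u(G_t-G_{t_1})+\sum_{t_1<i\le t}\sigma_id_i(u). \tag{5}
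$$
If the history is live at time $t-1$, we also have
$$
|G_t|\le B\ell(S_t)+C+1. \tag{6}
$$
In each proof below, (5) and (6) show by induction that the threshold sequence stays live.

**Theorem 3.** *For coin flips, a strategy can weakly certify $B$ only if $B\ge1$ and*
$$
\limsup_{t\to\infty}\frac{m_t}{\ell(t)}\ge B-\sqrt{B^2-1}.
$$

*Proof.* Let $T_-=(k-1)!$, $T=k!$, and $T_+=(k+1)!$. Note that $\log\log T\sim\log k$. By Lemma 4(b), the differences $R_{T_+}-R_{T_-}$ sum to $O(\log n)$ over $k\le n$. Hence
$$
R_{T_+}-R_{T_-}=O(1/k)
$$
along an infinite set of $k$. All limits below are taken along this set.

Fix $0<z<z'<1$, and consider the thresholds with
$$
k^{-z'}<|u|\,\ell(T)<k^{-z}. \tag{7}
$$
Start from a live history of length $T_-$ with deficit $R_{T_-}$, and play the threshold sequence with $\sigma_t=1$ until time $T$. By (5) and (6), $X_t\ge R_{T_-}-O(k^{-z})>0$. So the sequence stays live, and
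$$
X_T\ge R_{T_+}-O(k^{-z}).
$$
Lemma 4(a) now gives $\pi=O(k^{-z})$ for the fair continuation from time $T$ to any $t'\le T_+$, uniformly in $u$.

This keeps $G_T$ away from the boundary. Indeed, fix $q\in[0,B)$ and $x>1$, and take $t'=\lceil xT\rceil$. If $|G_T|\ge q\ell(T)$, an outward move of $(B\sqrt x-q+o(1))\ell(T)$ violates (1). By (4),
$$
\pi\ge k^{-(B\sqrt x-q)^2/(x-1)-o(1)}.
$$
If this occurs for infinitely many $k$, then $(B\sqrt x-q)^2/(x-1)\ge z$.

Taking $q=0$ and $x\to\infty$ gives $B^2\ge z$. Since $z<1$ is arbitrary, $B\ge1$. Taking $q>0$ and $x=B^2/q^2$ gives $q^2\le B^2-z$. Therefore, uniformly in $u$,
$$
|G_T|\le\big(\sqrt{B^2-z}+o(1)\big)\ell(T).
$$
We substitute this into (5) and use $X_T\le R_{T_+}$. With all sums over $T_-<t\le T$,
$$
\sum_t\frac{d_t(u)}{|u|}\le|G_T|+|G_{T_-}|+O(k^{z'-1})\ell(T)\le\big(\sqrt{B^2-z}+o(1)\big)\ell(T). \tag{8}
$$

It remains to count the bets. Fix a sign, and let $N_t$ be $\log^2k$ plus the number of elements of $\mathcal M_t$ that have this sign and satisfy (7). Average (8) over $\log|u|$, and apply Lemma 3 with $\Lambda=(z'-z)\log k$. Since $\Lambda/N_t\to0$ uniformly,
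$$
\frac{(z'-z)\log k}4\sum_t\frac1{N_t}\le\big(\sqrt{B^2-z}+o(1)\big)\ell(T).
$$
By Cauchy–Schwarz,
$$
\sum_t\frac1{N_t}\cdot\sum_t\frac{N_t}t\ge\Big(\sum_tt^{-1/2}\Big)^2=(4+o(1))T.
$$
As $\ell(T)^2\sim2T\log k$, these two inequalities yield
$$
\sum_t\frac{N_t}t\ge\Big(\frac{z'-z}{2\sqrt{B^2-z}}-o(1)\Big)\ell(T).
$$

Add this bound over both signs and over finitely many disjoint intervals $(z,z')$. No bet is counted twice. So, if $\rho=\limsup m_t/\ell(t)$ is finite, the left sides add up to at most
$$
\sum_t\frac{m_t}t+O(\log^3k)\le(2\rho+o(1))\ell(T).
$$
Letting $k\to\infty$ and then refining the intervals, we conclude that
$$
2\rho\ge\int_0^1\frac{dz}{\sqrt{B^2-z}}=2\big(B-\sqrt{B^2-1}\big).\qquad∎
$$

With real outcomes, the adversary can also take small steps. A step of size $\sigma$ adds only $\sigma^2$ to $S_t$, while its contribution to the sum in (5) is linear in $\sigma$.

**Theorem 4.** *Let the outcomes be in $[-1,1]$, and suppose that a strategy weakly certifies $B$.*

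*(a) If its menus are $\mathbb F_{k_t}$, then $\sum_t4^{-k_t}<\infty$.*

*(b) If $m_t\le(\kappa+o(1))\mu(t)$ for some $\kappa>0$, then $B\ge1/(256\kappa)$.*

*Proof.* (a) Suppose that $(2^{-k_t})$ is not square summable. Then there are $\sigma_t\ge0$ with $\sum_t\sigma_t^2\le1$ and $\sum_t\sigma_t2^{-k_t}=\infty$. Play the threshold sequence from $H$ with these steps, so that $S_t$ is bounded by a constant $s$. If $u_0$ is a small enough power of $2$, then (5) and (6) show that the sequence stays live for every $u\in[u_0,2u_0]$.

Choose an integer $n>B\ell(s+n)+C$. From any point of these sequences, $n$ outward unit steps violate (1). By Lemma 4(a), $W_t\ge2^{-n}/\delta$, so the deficits are uniformly bounded. By (5), $\sum_t\sigma_td_t(u)$ is bounded uniformly in $u$. But the average of $d_t$ over $[u_0,2u_0]$ is $u_02^{-k_t-1}$, a contradiction.

(b) There are infinitely many $T$ with $R_{T^5}\le2R_T$. Otherwise $R_{T^{5^j}}$ would grow exponentially in $j$, contrary to Lemma 4(b). Take limits along these $T$, and put $R=R_T$ and $L=\log\log T$.

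Start from a live history of length $T$ with $X_T\ge3R/4$. For $u\in[T^{-2},T^{-1}]$, play the threshold sequence with
$$
V=\frac{R^2}{8B^2Lu^2},\qquad
\sigma_t=\begin{cases}0,&T<t\le T^4,\\[2pt]\sqrt{V/(t\log T)},&T^4<t\le T^5.\end{cases}
$$
By Lemma 4(b), $V=\Omega(T^2/L)$ and $V=O(LT^4)$. Thus $\sigma_t\le1$ for large $T$, and $S_t\le T+V$. While the history is live at time $t-1$, (6) gives, uniformly in $u$,
$$
u|G_t-G_T|\le(1+o(1))\,uB\sqrt{2VL}=(1/2+o(1))R.
$$
By (5), the sequence stays live. Since $X_{T^5}\le2R$, (5) also gives $\sum_t\sigma_td_t(u)\le2R$. Equivalently,
$$
\sum_{T^4<t\le T^5}\frac{d_t(u)}{u\sqrt t}\le4B\sqrt{2L\log T}.
$$
Average over $\log u$, and apply Lemma 3 with $\Lambda=\log T$ and $N=(\kappa+o(1))\sqrt{t(5\log T)^3/L}$. The average of the left side is at least
$$
(1-o(1))\sum_{T^4<t\le T^5}\frac{\sqrt L\,\log T}{4\kappa t\,(5\log T)^{3/2}}=(1-o(1))\frac{\sqrt{L\log T}}{4\cdot5^{3/2}\,\kappa}.
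$$
Hence $B\kappa\ge1/(16\sqrt{250})>1/256$. ∎

The four theorems together answer our question.

**Corollary 5.** *The following statements hold for every $\delta\in(0,1)$ and $\rho,\kappa>0$, for amounts and for fractions.*

1. *For coin flips, the infimum of the constants that can be certified with $m_t\le(\rho+o(1))\sqrt{2t\log\log t}$ is $\frac12(\rho+1/\rho)$ if $\rho\le1$, and is $1$ if $\rho\ge1$.*
2. *For outcomes in $[-1,1]$, the infimum with $m_t\le(\kappa+o(1))\sqrt{t\log^3t/\log\log t}$ lies between $\max\{1,1/(256\kappa)\}$ and $1+12/\kappa$.*
3. *For outcomes in $[-1,1]$ and menus $\mathbb F_{k_t}$, every $B>1$ can be certified if $\sum_t4^{-k_t}<\infty$, and no $B$ can be certified otherwise.*

*Proof.* The function $B\mapsto B-\sqrt{B^2-1}$ decreases on $[1,\infty)$, with inverse $\rho\mapsto\frac12(\rho+1/\rho)$. So the first statement follows from Theorems 1 and 3. The others follow from Theorems 2 and 4, together with the bound $B\ge1$ obtained by restricting to coin flips. ∎

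By Theorems 2(c) and 3, a bound in terms of $\ell(t)$ requires menus of order $\ell(t)$ for real outcomes too. Adapting to $S_t$ therefore multiplies the required number of bets by a factor of order $(\log t)^{3/2}/\log\log t$.

## 3 History of the Problem

Proofs of limit laws by betting go back to Ville (1939). Shafer and Vovk (2001) proved the LIL in this way, and Sasai et al. (2019) obtained the integral test for self-normalized martingales. Finite-time bounds that adapt to the observed variance appear in Howard et al. (2021), in Orabona and Jun (2024), who reach the optimal constant, and in the 2018 report published as Orabona (2026). Agrawal and Ramdas (2026) study the regret of related mixtures. None of these works limits the number of bets, and we know of no earlier lower bound on the rate at which it must grow.

Our potential combines ingredients from this literature. The function $f$, the prior with $p=2$, and the restriction to $[\alpha\hat\beta,\hat\beta]$ follow Orabona (2026). Priors with iterated-logarithm behavior were already used by Robbins (1970). Betting the derivative of a second-order potential is the idea behind Squint (Koolen and van Erven, 2015). The counter in Theorem 1 is a lattice variant of the two-sided CUSUM of Crosier (1986). With $p=2$, that construction approaches $B=\sqrt2$ and $\rho=\sqrt2-1$. So the exponent in Orabona's prior gives a point on the optimal curve of Corollary 5, although it does not give $B=1$.

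The closest work on restricted bets comes from algorithmic randomness. Bienvenu et al. (2010) showed that integer bets cannot force the law of large numbers. Their argument moves to a history after which the wealth cannot be lowered, and our use of nearly maximal deficits is a quantitative form of that step. Chalcraft et al. (2012) compared fixed finite menus. Barmpalias and Fang (2020) showed that rounding amounts to multiples of $\epsilon_t$ preserves success when $\sum_t\epsilon_t<\infty$. For bets of order one, such grids need about $1/\epsilon_t\gg t$ points, against $t^{1/2+o(1)}$ in Theorem 2(b). Threshold sequences are borrowed from lower bounds for prediction with time-invariant finite-state machines (Meron and Feder, 2004; Dar and Feder, 2014).

Our lower bounds concern what a deterministic strategy can guarantee on every sequence, and they do not cover randomized rounding. For real outcomes, Corollary 5 determines the best constant up to a universal factor. Its exact value as a function of $\kappa$ remains open.

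## References

S. Agrawal and A. Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172, 2026.

G. Barmpalias and N. Fang. Granularity of wagers in games and the possibility of saving. *Information and Computation*, 2020. arXiv:1810.05372.

L. Bienvenu, F. Stephan, and J. Teutsch. How powerful are integer-valued martingales? arXiv:1004.0838, 2010.

A. Chalcraft, R. Dougherty, C. Freiling, and J. Teutsch. How to build a probability-free casino. *Information and Computation*, 211, 2012.

R. B. Crosier. A new two-sided cumulative sum quality control scheme. *Technometrics*, 28(3), 1986.

R. Dar and M. Feder. Finite-memory prediction as well as the empirical mean. *IEEE Trans. Inf. Theory*, 2014. arXiv:1102.2836.

X. Fan, I. Grama, and Q. Liu. Exponential inequalities for martingales with applications. *Electronic Journal of Probability*, 20(1):1–22, 2015.

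S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 49(2), 2021.

W. M. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *Proc. of the Conference on Learning Theory (COLT)*, 2015.

E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Trans. Inf. Theory*, 50(7), 2004.

F. Orabona. From betting to empirical Bernstein LIL. arXiv:2605.22124, 2026.

F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 70(1):436–455, 2024.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5), 1970.

T. Sasai, K. Miyabe, and A. Takemura. Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. *Annals of Probability*, 47(2), 2019.

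G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
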